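# ON THE SUPERLINEAR CONVERGENCE OF A NEWTON-LIKE METHOD WITH ARBITRARY NODES UNDER COLLECTIVE COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with the derivative evaluated at arbitrary points, called nodes. The operator is Gateaux differentiable on an open convex subset of a Banach space, and its derivatives are collectively compact perturbations of an invertible one. We show that the method is locally R-superlinear for every choice of nodes if and only if the operator is of Volterra type with respect to some chain of subspaces. It suffices to test periodic nodes at one solution. The error is then controlled by Kolmogorov widths. Widths of order $k^{-a}$ give an error of order $C^n(n!)^{-a}$ in Hilbert space and, for $a>1/2$, of order $C^n(n!)^{1/2-a}$ in Banach space. Both exponents are optimal. An application to Hammerstein equations is included.

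*2020 Mathematics Subject Classification.* 65J15, 47J25, 47A15, 41A46.

*Key words and phrases.* Newton-like method, Gateaux derivative, superlinear convergence, Volterra operator, Kolmogorov width.

## 1. Introduction

Let $X\ne\{0\}$ and $Y$ be real Banach spaces, and let $D\subseteq X$ be open and convex. We consider the equation

$$F(x)=y, \tag{1.1}$$

where $F:D\to Y$ has a Gateaux derivative $F'(x)\in L(X,Y)$ at every point. Given *nodes* $z_n\in D$, the Newton-like method (NLM) is

$$x_{n+1}=x_n-F'(z_n)^{-1}(F(x_n)-y)\qquad(n\ge0). \tag{1.2}$$

Special cases:

1. $z_n=x_n$ is Newton's method.
2. $z_n=z_0$ is the modified Newton method.
3. Periodic nodes use finitely many stored derivatives in rotation.

Argyros and Ren [2], who also allow a nondifferentiable term, proved linear convergence for *every* sequence of nodes in a ball on which $F'$ has small oscillation. Their example is a Volterra integral operator. This suggests a question: for which operators is the convergence *superlinear* for every choice of nodes, and how fast is it then?

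We answer it under the following condition of collective compactness [1].

**(H)** For some $w\in D$ the operator $A=F'(w)$ is invertible, and for $K=A^{-1}F-I$ the set $\{K'(x)h: x\in D,\ \|h\|\le1\}$ is relatively compact.

No smallness or continuity of $F'$ is required. In finite dimensions, (H) says that $F'$ is bounded and somewhere invertible. Under (H), the operators in question are exactly those of Volterra type (Theorem 2.3), and the rate is governed by the widths of the set in (H) (Theorem 2.4).

The closest earlier results are the following.

1. Dennis and Moré [4] characterize Q-superlinear convergence of a single sequence. For a stationary iteration, the rate is given by a spectral radius [14]. Neither result describes the structure of $F$.
2. Gonzalez et al. [7] show that Newton's method for a finite recurrence terminates even when the Jacobians of the transitions are replaced by arbitrary matrices. This is a finite-dimensional instance of our sufficiency statement. Polynomial maps with strongly nilpotent Jacobians are triangularized in [19].
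3. Turovskii [18] proved that a semigroup of compact quasinilpotent operators on a complex Banach space spans an algebra of quasinilpotent operators. We use this theorem. Related joint spectral radius formulas are proved in [17], and announced for collectively compact sets in [13]. They give no rate when the radius is zero.
4. For one compact quasinilpotent operator $V$ on a Hilbert space, with singular values $s_j$, Dostanić proved $\|V^{2m}\|\le C^{2m}(s_1\cdots s_m)^2$ (see [8, Theorem 4.1]). Our Lemma 2.8 extends this to products of different operators, to Banach spaces, and to any ratio $m/n\le\theta<1$ in place of $1/2$.

## 2. Convergence analysis of (NLM)

We write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls. Let $\Gamma$ be the closed convex hull of the set in (H). It is compact and symmetric, and its Kolmogorov widths are

$$d_k=\inf_{\dim E\le k}\ \sup_{g\in\Gamma}\operatorname{dist}(g,E)\qquad(k\ge0),$$

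where $E$ runs over linear subspaces of $X$. Put $\alpha=0$ if $X$ is a Hilbert space, and $\alpha=1/2$ otherwise.

**Definition 2.1.** A *nest* is a chain $\mathcal N$ of closed subspaces which contains $\{0\}$ and $X$ and is closed under intersections and closed spans. For $M\in\mathcal N$, let $M_-$ be the closed span of the members properly contained in $M$, with $\{0\}_-=\{0\}$. Let $\mathcal R(\mathcal N)$ be the closed algebra of all $V\in L(X)$ such that $VM\subseteq M_-$ for every $M\in\mathcal N$. We call $F$ *of Volterra type* if $K'(D)\subseteq\mathcal R(\mathcal N)$ for some nest $\mathcal N$.

In finite dimensions this means that, in a suitable basis, all the matrices $K'(x)$ are strictly triangular.

**Definition 2.2.** Let $x^*\in D$ and $y=F(x^*)$. For given nodes, (NLM) is *locally superlinear at* $x^*$ if every $F'(z_n)$ is invertible and the following holds. For each $\delta>0$, every $x_0$ close enough to $x^*$ produces iterates in $U(x^*,\delta)\cap D$ with $\|x_n-x^*\|^{1/n}\to0$.

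Our main results are the next two theorems.

**Theorem 2.3.** *Under* (H), *the following are equivalent.*

(a) *At some $x^*\in D$, (NLM) is locally superlinear for every periodic sequence of nodes in $D$.*

(b) *$F$ is of Volterra type.*

(c) *For each $\varepsilon>0$, $X$ has an equivalent norm in which $\|K'(x)\|\le\varepsilon$ for all $x\in D$.*

(d) *At every $x^*\in D$, (NLM) is locally superlinear for every sequence of nodes in $D$.*

**Theorem 2.4.** *Assume* (H) *and one of* (a)–(d). *Then there are numbers $c_n\ge0$, with $c_0=1$ and $c_n^{1/n}\to0$, which have the following properties.*

(i) *Given $x_0\in D$ and $y\in Y$, set*

$$\beta=\sum_{n\ge0}c_n,\qquad \eta=\|A^{-1}(F(x_0)-y)\|,\qquad r=\beta\eta\sum_{n\ge0}(2\beta)^nc_n .$$

*If $\overline U(x_0,r)\subseteq D$, then* (1.1) *has exactly one solution $x^*$ in $D$. For all nodes in $D$, the iterates stay in $\overline U(x_0,r)$ and*

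$$\|x_n-x^*\|\le\beta(2\beta)^nc_n\,\eta. \tag{2.1}$$

(ii) *For $0<\theta<1$ there is a constant $C_\theta$, depending only on $\theta$, such that*

$$c_n^{1/n}\le C_\theta\,n^\alpha\,(d_0d_1\cdots d_{m-1})^{1/m}\qquad(1\le m\le\theta n). \tag{2.2}$$

*In particular, if $d_k=O(k^{-a})$ with $a>\alpha$, then $\|x_n-x^*\|\le C^{n+1}(n!)^{\alpha-a}\eta$, with $C$ independent of $x_0$, $y$ and the nodes.*

When $D=X$, the condition on the ball always holds. The local property (a) at one solution then forces $F$ to be bijective and (NLM) to converge from every starting point.

We first record two identities. By (H) and the mean value inequality, $K$ is Lipschitz. For $x,x'\in D$ put

$$[x,x';K]h=\int_0^1K'(x'+t(x-x'))h\,dt .$$

The integrand is bounded and is a pointwise limit of continuous functions, so the Bochner integral exists. Since $K$ is Lipschitz and differentiable along the segment,

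$$K(x)-K(x')=[x,x';K](x-x'). \tag{2.3}$$

Next, if $M\ne X$ belongs to a nest $\mathcal N$, then

$$\bigcap\{L_-:L\in\mathcal N,\ L\supsetneq M\}=M. \tag{2.4}$$

Indeed, each such $L_-$ contains $M$. The intersection $M_+$ of these $L$ either equals $M$, or is one of them and satisfies $(M_+)_-=M$.

For a nest $\mathcal N$ define

$$\mathcal V=\{V\in\mathcal R(\mathcal N):Vh\in\Gamma\text{ whenever }\|h\|\le1\},\qquad c_n=\sup_{V_i\in\mathcal V}\|V_n\cdots V_1\|, \tag{2.5}$$

and $c_0=1$. We need four lemmas. The first is known. We include Lomonosov's argument [11] to cover real scalars.

**Lemma 2.5.** *Let $\mathcal S$ be a semigroup of compact quasinilpotent operators on a real Banach space $Z\neq\{0\}$. Then:*

(i) *for some $f\ne0$, the span of $\mathcal Sf$ is not dense in $Z$;*

(ii) *$\mathcal S\subseteq\mathcal R(\mathcal N)$ for some nest $\mathcal N$ in $Z$.*

*Proof.* By Turovskii's theorem, applied in the complexification, the algebra $\mathcal A=\operatorname{span}\mathcal S$ consists of quasinilpotent operators.

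Suppose (i) fails. Choose $T\in\mathcal A$ and a closed ball $B$ with $0\notin\overline{TB}$. Cover the compact set $\overline{TB}$ by finitely many sets $S_i^{-1}(\operatorname{int}B)$ with $S_i\in\mathcal A$, and let $\{\chi_i\}$ be a subordinate partition of unity. By Schauder's theorem, $f\mapsto\sum\chi_i(Tf)S_iTf$ has a fixed point in $B$. Thus an element of $\mathcal A$ has eigenvalue $1$, which is impossible.

For (ii), take a maximal chain of closed $\mathcal S$-invariant subspaces. It is a nest. If $M\ne M_-$, the semigroup induced on $M/M_-$ has only trivial closed invariant subspaces. It therefore annihilates the vector given by (i), and so its common kernel is all of $M/M_-$. ∎

The second lemma combines a compactness argument of Ringrose [15] with a weighted norm in the spirit of [3], [16].

**Lemma 2.6.** *For every nest and every $\varepsilon>0$, there is an equivalent norm in which all $V\in\mathcal V$ have norm at most $2\varepsilon$. Hence $c_n^{1/n}\to0$.*

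*Proof.* Call a pair $L\subseteq M$ in $\mathcal N$ *short* if $\operatorname{dist}(g,L)\le\varepsilon$ for all $g\in\Gamma\cap M_-$. Call $M$ *reachable* if there is a finite chain $\{0\}=M_0\subseteq\dots\subseteq M_k=M$ whose consecutive pairs are short.

Let $M$ be the closed span of the reachable members. They form a chain with dense union in $M$, and $\Gamma\cap M$ is compact. So one of them forms a short pair with $M$, and $M$ is reachable.

Suppose $M\ne X$. By (2.4), the compact sets $\{g\in\Gamma\cap L_-:\operatorname{dist}(g,M)\ge\varepsilon\}$, for $L\supsetneq M$, form a chain with empty intersection. One of them is empty, so some $L\supsetneq M$ is reachable. This contradiction shows that $X$ is reachable.

Fix such a chain ending at $M_k=X$, and put $\delta_i(x)=\operatorname{dist}(x,M_i)$. Let $V\in\mathcal V$ and $u\in M_{i+1}$. Shortness and $VM_i\subseteq M_i$ give $\delta_i(Vu)\le\varepsilon\delta_i(u)$. Also $\|V\|\le d_0$. Writing $x=u+(x-u)$ and taking the infimum over $u$, we get

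$$\delta_i(Vx)\le\varepsilon\delta_i(x)+(d_0+\varepsilon)\delta_{i+1}(x).$$

Since $\delta_0(x)=\|x\|$ and $\delta_k=0$, the norm $|x|=\sum_{i<k}(1+d_0/\varepsilon)^i\delta_i(x)$ has the required property. ∎

The third lemma linearizes the iteration, although $F$ need not be Fréchet differentiable anywhere.

**Lemma 2.7.** *Assume* (H), *and let (NLM) be locally superlinear at $x^*$ for nodes of period $p$. Put $B(z)=I-F'(z)^{-1}F'(x^*)$. Then $P=B(z_{p-1})\cdots B(z_0)$ is compact and quasinilpotent.*

*Proof.* We may assume $x^*=0$. Each $B(z)=(I+K'(z))^{-1}(K'(z)-K'(0))$ is compact. By (2.3), the step with node $z$ is

$$T_z(x)=(I+K'(z))^{-1}\big(K'(z)-[x,0;K]\big)x .$$

This map is Lipschitz, fixes $0$, and has Gateaux derivative $B(z)$ there. Moreover, $T_z(x)\in2\|x\|(I+K'(z))^{-1}\Gamma$.

For Lipschitz maps, Gateaux difference quotients converge uniformly on compact sets of directions, and the chain rule holds. So $\Phi=T_{z_{p-1}}\circ\dots\circ T_{z_0}$ is Lipschitz near $0$ and has Gateaux derivative $P$ at $0$. Also $\Phi(x)\in\|x\|\Gamma_1$ for a fixed compact set $\Gamma_1$. Uniformity on $\Gamma_1$ shows that $R=\Phi-P$ satisfies

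$$\|R(\Phi(x))\|=o(\|x\|)\qquad(x\to0). \tag{2.6}$$

Suppose $P$ has spectral radius $\rho>0$. Let $X=X_1\oplus X_2$ be the real Riesz decomposition in which $X_1\ne\{0\}$ corresponds to the eigenvalues of modulus $\rho$. There are numbers $0<b<a$ and an equivalent norm $|x|=\max\{|x^{(1)}|,|x^{(2)}|\}$ such that $|Px|\ge a|x|$ on $X_1$ and $|Px|\le b|x|$ on $X_2$. Put $c=(a+b)/2$ and $\kappa=(a-b)/2$.

By (2.6), there is $\delta>0$ with $|R(\Phi(x))|\le\kappa c|x|$ on $U(0,\delta)$. Choose $u_0\in X_1\setminus\{0\}$ so small that $|R(u_0)|\le\kappa|u_0|$ and Definition 2.2 applies with this $\delta$. Let $u_j=\Phi^j(u_0)$. We claim that

$$|u_j|=|u_j^{(1)}|,\qquad |R(u_j)|\le\kappa|u_j|\qquad(j\ge0).$$

This holds for $j=0$. If it holds for $j$, then

$$|u_{j+1}^{(1)}|\ge c|u_j|\ge|u_{j+1}^{(2)}|,\qquad |R(u_{j+1})|\le\kappa c|u_j|\le\kappa|u_{j+1}| .$$

The claim follows, and with it $|u_j|\ge c^j|u_0|$. This contradicts superlinear convergence. ∎

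The fourth lemma is the main estimate. The idea of comparing a triangular determinant with widths, losing a square root outside Hilbert space, comes from the analysis of greedy algorithms [5].

**Lemma 2.8.** *For every nest and every compact convex symmetric set $\Gamma$, the numbers* (2.5) *satisfy* (2.2).

*Proof.* We replace $d_k$ by $d_k+\varepsilon$ and let $\varepsilon\to0$ at the end. We may thus assume that $d_k>0$ and that $\Gamma$ lies within $d_k$ of a subspace $E_k$ of dimension at most $k$. Define

$$p=\theta^{-1/3},\qquad \kappa=\log4+\frac p{2(p-1)},\qquad Q=\exp\frac{\kappa p}{p-1}>4,$$

$$\Delta=(d_0\cdots d_{m-1})^{1/m},\qquad R=\frac{\Delta}{d_{m-1}}\ge1,\qquad N=\lfloor n\log R\rfloor+1,\qquad \mu=\frac1{N^\alpha d_{m-1}} .$$

Let $V_1,\dots,V_n\in\mathcal V$ and $\|u_0\|\le1$. Put $u_k=(\mu/Q)V_ku_{k-1}$ and

$$b(M)=\max\Big\{1,\ \max_{0\le k\le n}\operatorname{dist}(u_k,M)\Big\}\qquad(M\in\mathcal N).$$

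We shall bound $b(\{0\})$.

**A decreasing chain.** Start with $M_0=X$ and $b_0=1$. Suppose $M_{i-1}$ and $b_{i-1}=b(M_{i-1})$ are defined. If $b(\{0\})<Qb_{i-1}$, stop. Otherwise let $M_i$ be the closed span of all $M\in\mathcal N$ with $b(M)\ge Qb_{i-1}$. These $M$ form a chain with dense union in $M_i$, and there are finitely many $u_k$. Hence

$$b_i:=b(M_i)\ge Qb_{i-1},\qquad b(L)<Qb_{i-1}\quad\text{for }L\in\mathcal N,\ L\supsetneq M_i .$$

In particular $M_i\subsetneq M_{i-1}$. Write $\rho_i=b_i/b_{i-1}\ge Q$.

**Points of $\Gamma$.** Choose $k$ with $\operatorname{dist}(u_k,M_i)=b_i$. Then $k\ge1$, since $b_i>1$. For each $L\supsetneq M_i$ we can write $u_{k-1}=Qb_{i-1}h+l$ with $\|h\|\le1$ and $l\in L$. Applying $(\mu/Q)V_k$ shows that the compact set

$$\{g\in\Gamma:u_k-\mu b_{i-1}g\in L_-\}$$

is nonempty. These sets form a chain, so they have a common point $g_i$. By (2.4), $u_k-\mu b_{i-1}g_i\in M_i$. Therefore

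$$\operatorname{dist}(\mu g_i,M_i)=\rho_i,\qquad \operatorname{dist}(\mu g_i,M_j)\le\frac{b_j}{b_{i-1}}\le2^{-(i-1-j)}\quad(0\le j<i). \tag{2.7}$$

Choose a functional $\varphi_i$ of norm one which vanishes on $M_i$ and satisfies $\varphi_i(\mu g_i)\ge\frac34\rho_i$. In general, use the Hahn–Banach theorem. In Hilbert space, use the normalized projection of $\mu g_i$ onto $M_{i-1}\ominus M_i$. This projection has length at least $(\rho_i^2-1)^{1/2}$, and the resulting $\varphi_i$ are orthonormal.

**A determinant.** Let $1\le\ell\le N$ be such that $M_\ell$ is defined. Let $\sigma_1\ge\dots\ge\sigma_\ell$ be the singular values of the matrix $W=(\varphi_j(\mu g_i))_{1\le j,i\le\ell}$.

By (2.7), the entries with $j<i$ form a matrix of Euclidean operator norm at most $2$. Removing them leaves a triangular matrix with determinant at least $(3/4)^\ell b_\ell$ and singular values at most $\sigma_j+2$. Thus

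$$b_\ell\le4^\ell\prod_j\max\{1,\sigma_j\}. \tag{2.8}$$

Put $a_k=d_k/d_{m-1}$. Replacing each $g_i$ by a nearest point of $E_k$ turns $W$ into a matrix of rank at most $k$. Each column moves by at most $\ell^\alpha\mu d_k\le a_k$ in the Euclidean norm. In the Hilbert case this uses Bessel's inequality. By the Eckart–Young theorem,

$$\sum_{j>k}\sigma_j^2\le\ell a_k^2\qquad(k\ge0). \tag{2.9}$$

For $s\ge1$, let $\nu(s)=\#\{j:\sigma_j>s\}$ and $k(s)=\#\{k\ge0:a_k>s^{1/p}\}$. Then $k(s)<m$ and $a_{k(s)}\le s^{1/p}$. So (2.9) gives $\nu(s)\le k(s)+\ell s^{2/p-2}$, and

$$\sum_j\log^+\sigma_j=\int_1^\infty\nu(s)\frac{ds}s\le p\sum_{k<m}\log a_k+\frac{\ell p}{2(p-1)} .$$

The last sum equals $m\log R$. By (2.8), $\log b_\ell\le\kappa\ell+pm\log R$. Since $b_\ell\ge Q^\ell$, we also have $\kappa\ell\le(1-1/p)\log b_\ell$. Hence

$$\log b_\ell\le p^2m\log R\le\frac np\log R. \tag{2.10}$$

**Conclusion.** If $M_N$ were defined, then $\log b_N\ge N>n\log R$, contrary to (2.10). So the construction stops earlier, and $b(\{0\})\le QR^{n/p}$. This gives $c_n\le(Q/\mu)^nQR^{n/p}$, whence

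$$c_n^{1/n}\le Q^2N^\alpha\Delta R^{1/p-1}.$$

Finally,

$$N^\alpha\le n^\alpha(1+\log R)\le n^\alpha\frac p{p-1}R^{1-1/p}.$$

So (2.2) holds with $C_\theta=Q^2p/(p-1)$. ∎

*Proof of Theorems 2.3 and 2.4.*

**(a) implies (b).** Constant nodes show that every $F'(z)$ is invertible. By Lemma 2.7, the operators $B(z)$, $z\in D$, generate a semigroup of compact quasinilpotent operators. By Lemma 2.5, they all lie in one algebra $\mathcal R(\mathcal N)$. Since

$$I+K'(z)=(I-B(w))(I-B(z))^{-1}=(I-B(w))\sum_{k\ge0}B(z)^k,$$

we get $K'(z)\in\mathcal R(\mathcal N)$.

**(b) and (c) are equivalent.** Under (b) we have $K'(D)\subseteq\mathcal V$, and Lemma 2.6 gives (c). Under (c), every product of operators $K'(x)$ has spectral radius zero, and Lemma 2.5 gives (b).

**Convergence under (b).** Take $\mathcal V$ and $c_n$ from (2.5). Then $c_n^{1/n}\to0$ by Lemma 2.6, and (2.2) holds by Lemma 2.8.

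For $V\in\mathcal V$, the Neumann series shows that $(I+V)^{-1}$ exists, has norm at most $\beta$, and leaves every $M\in\mathcal N$ invariant. Also $[x,x';K]\in\mathcal V$, because $\Gamma$ and the subspaces $M_-$ are closed and convex.

Put $r_n=A^{-1}(F(x_n)-y)$, so that $x_{n+1}-x_n=-(I+K'(z_n))^{-1}r_n$. If $x_n,x_{n+1}\in D$, then (2.3) yields

$$r_{n+1}=\big(K'(z_n)-[x_{n+1},x_n;K]\big)(I+K'(z_n))^{-1}r_n=2\beta V_{n+1}r_n$$

with $V_{n+1}\in\mathcal V$. By induction,

$$\|r_n\|\le(2\beta)^nc_n\eta,\qquad\|x_{n+1}-x_n\|\le\beta(2\beta)^nc_n\eta,\qquad x_{n+1}\in\overline U(x_0,r).$$

Hence $x_n$ converges to a solution $x^*\in\overline U(x_0,r)$.

**Uniqueness and the error bound.** For $x,x'\in D$ we have

$$A^{-1}(F(x)-F(x'))=(I+[x,x';K])(x-x').$$

So $F$ is injective and $\|x_n-x^*\|\le\beta\|r_n\|$, which proves (2.1). The last assertion of Theorem 2.4 follows from (2.2) with $m=\lfloor n/2\rfloor$.

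**(b) implies (d), and (d) implies (a).** If $y=F(x^*)$ and $x_0\to x^*$, then $r\to0$. So (d) follows from the convergence just proved. The last implication is immediate. ∎

## 3. Applications

For Hammerstein operators, the nest can be taken to come from a time variable. Volterra kernels relative to a measurable function appear in [6], and triangularization by measurable sets is studied in [12]. We write $L^p(E)$ for the functions vanishing almost everywhere outside $E$, and $M_g$ for multiplication by $g$.

**Theorem 3.1.** *Let $1\le p<\infty$, and let $S$ be a compact linear operator on $X=Y=D=L^p[0,T]$. Let $q\in C^1(\mathbb R)$ have a bounded derivative which vanishes somewhere but not everywhere. Then*

$$F(u)=u+S(q\circ u)$$

*satisfies* (H). *Conditions* (a)–(d) *hold if and only if there is a measure-preserving map $\tau:[0,T]\to[0,T]$ such that, for every $t$,*

$$f=0\text{ a.e. on }\{\tau\le t\}\quad\Longrightarrow\quad Sf=0\text{ a.e. on }\{\tau\le t\}. \tag{3.1}$$

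*Proof.* By dominated convergence, $F'(u)=I+SM_{q'\circ u}$. Choose $\xi_0,\xi_1$ with $q'(\xi_0)=0\ne q'(\xi_1)$. Then (H) holds with $w\equiv\xi_0$ and $A=I$.

If (3.1) holds, the spaces $L^p(\{\tau>t\})$ form a nest in which $M_-=M$ for all $M$. Every $K'(u)$ leaves them invariant, which gives (b).

Conversely, assume (c). Taking $u=\xi_1$ on a set $E$ and $u=\xi_0$ elsewhere gives $K'(u)=q'(\xi_1)SM_{1_E}$. So for simple $g$, the operator $SM_g$ is a linear combination of operators $K'(u)$. By (c), products of such operators are quasinilpotent. The spectral radius is invariant under cyclic permutation of factors. Hence the operators

$$M_{g_0}SM_{g_1}\cdots SM_{g_k}\qquad(k\ge1,\ g_i\text{ simple})$$

form a semigroup $\mathcal S$ of compact quasinilpotent operators.

Take a maximal chain of measurable sets $E$, modulo null sets, with $SL^p(E)\subseteq L^p(E)$. It is closed under countable unions and intersections. So the measures of its members form a closed set containing $0$ and $T$.

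Suppose this set is not $[0,T]$. Then there are consecutive members $E\subsetneq E'$. Put $G=E'\setminus E$. The semigroup $\mathcal S$ acts on $L^p(E')/L^p(E)=L^p(G)$. Let $S_1$ be the operator induced by $S$, and let $f$ be the vector from Lemma 2.5(i). The closed span of $\mathcal Sf$ is invariant under $S_1$ and under multiplication by indicators. It therefore equals $L^p(G_1)$ for some $G_1\subsetneq G$.

If $G_1$ is null, then $S_1(gf)=0$ for all simple $g$, so $S_1$ vanishes on $L^p(\{f\ne0\})$. In that case replace $G_1$ by a subset of $\{f\ne0\}$ of half its measure. In either case $E\cup G_1$ can be added to the chain, contrary to maximality.

So for each $t\in[0,T]$ the chain has a member $E_t$ of measure $T-t$. Define

$$\tau(s)=\inf\{t\in\mathbb Q\cap[0,T]:s\notin E_t\},\qquad\inf\emptyset=T.$$

Then $\{\tau>t\}=E_t$ up to a null set. Thus $\tau$ preserves measure and satisfies (3.1). ∎

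**Example 3.2.** The operator of [2, Example 3.4] is

$$F(u)(t)=u(t)+\int_0^t\sin u(s)\,ds .$$

It is treated there on short intervals. Here (3.1) holds with $\tau(s)=s$, so (NLM) converges superlinearly for all $T$, $1\le p<\infty$, $y$, $x_0$ and nodes. For $p=2$ we have $d_k=O(1/k)$, and Theorem 2.4 recovers the rate $C^n/n!$ familiar from Gronwall's inequality.

For $p=1$, this operator is nowhere Fréchet differentiable. Indeed, given $u$, there are a rational $c\neq0$, a number $\delta>0$ and a subset of $[0,T/2]$ of positive measure on which $\sin(u+c)-\sin u-c\cos u$ has one sign and modulus at least $\delta$. For every measurable subset $E$ of it, the increment $c1_E$ has norm $|c||E|$ and leaves a remainder of norm at least $\delta|E|T/2$.

For $p>1$, Hölder's inequality gives

$$\|F'(u)-F'(v)\|\le T^{1/p}\|\cos u-\cos v\|_{p/(p-1)},$$

so $F$ is continuously Fréchet differentiable. Thus the nondifferentiability asserted in [2, Lemma 3.2] for $1<p<2$ occurs, for this operator, only at $p=1$.

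The next example shows that both exponents in Theorem 2.4 are optimal, and that compactness of each derivative cannot replace (H).

**Example 3.3.** Let $X=Y$ be $\ell^2$ or $c_0$. Write $x=(t,\xi_0,\xi_1,\dots)$, let $e_j$ be the unit vector for $\xi_j$, and let $D=\{x:\sup_j|\xi_j|<2\}$. Fix $\psi\in C^1(\mathbb R)$ supported in $[-\frac13,\frac13]$, with $\psi(0)=1$. For $1\ge s_1\ge s_2\ge\dots>0$, define

$$F(x)=x+\sum_{j\ge1}s_j\,\psi(t-j)\,\xi_{j-1}\,e_j,\qquad w=0,\quad y=0 .$$

Each $K'(x)$ maps the unit ball into one segment $C_0s_j[-e_j,e_j]$, with $C_0$ depending only on $\psi$. So (H) holds if $s_j\to0$, and then $d_k\le C_0s_{k+1}$. The operator is of Volterra type for the nest formed by $\{0\}$, $X$ and the spaces $\overline{\operatorname{span}}\{e_i:i\ge j\}$, $j\ge0$. With $x_0=e_0$ and $z_n=(n+1,0,0,\dots)$, we have $x^*=0$ and

$$x_n=s_1\cdots s_n\,e_n. \tag{3.2}$$

Shrinking $x_0$ by a scalar factor shrinks all the iterates by the same factor.

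1. In $\ell^2$, take $s_j=j^{-a}$. Then $d_k=O(k^{-a})$, and the error is exactly $(n!)^{-a}$.

2. In $c_0$, take $s_j=j^{-b}$ with $b>0$. Fix an integer $\ell\ge1+1/(2b)$, and put $J=k^\ell$ for $k\ge2$. Random signs and Hoeffding's inequality [9] give unit vectors $v_1,\dots,v_J\in\mathbb R^k$ with
$$|\langle v_i,v_j\rangle|\le2\sqrt{(\log J)/k}\qquad(i\ne j).$$
The columns of their Gram matrix span at most $k$ dimensions and approximate $e_1,\dots,e_J$ with this accuracy in $c_0$. This is the classical bound for widths of octahedra [10]. Adding $e_1,\dots,e_k$ to that span, we get
$$d_{2k}=O\big(k^{-b-1/2}\sqrt{\log k}\big).$$
So $d_k=O(k^{-a})$ for every $a<b+\frac12$, while the error is $(n!)^{-b}$. Hence $\alpha=1/2$ cannot be lowered for general Banach spaces.

3. Take $s_j=1$ for all $j$. The operators $K'(x)$ are uniformly bounded and have rank at most one. Condition (b) holds, but (d) fails by (3.2).

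Finally, constant nodes do not suffice in (a), even if every solution is tested.

**Example 3.4.** Let $D$ be the open unit ball of $\mathbb R^3\times\mathbb R^2$, and put

$$F(u,s,t)=(u+N(s,t)u,\ s,\ t),\qquad N(s,t)=\begin{pmatrix}0&s&0\\t&0&s\\0&-t&0\end{pmatrix}.$$

These matrices form the standard example of a linear space of nilpotent matrices that is not triangularizable. Condition (H) holds with $w=0$.

For all $z,x^*\in D$ we have $\det(\lambda F'(z)-F'(x^*))=(\lambda-1)^5$, so $B(z)$ is nilpotent. By the linear convergence theorem [14, 10.1.4], the modified Newton method is locally superlinear at every $x^*$ for every node. However, $N(s,0)N(0,s)=s^2\operatorname{diag}(1,-1,0)$. Thus a product of two operators $K'(x)$ has a nonzero eigenvalue, and (c) fails. By Theorem 2.3, at each $x^*$ there is a periodic sequence of nodes for which (NLM) is not locally superlinear.

## References

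[1] P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, 1971.

[2] I. K. Argyros and H. Ren, *On the convergence of a Newton-like method under weak conditions*, Commun. Korean Math. Soc. **26** (2011).

[3] A. Bielecki, *Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires*, Bull. Acad. Polon. Sci. Cl. III **4** (1956), 261–264.

[4] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. **28** (1974), 549–560.

[5] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. **37** (2013), 455–466.

[6] R. Drnovšek, *Volterra kernel operators on Banach function spaces*, Math. Slovaca **47** (1997), 459–462.

[7] X. Gonzalez, A. Warrington, J. T. H. Smith and S. W. Linderman, *Towards scalable and stable parallelization of nonlinear RNNs*, NeurIPS 2024, arXiv:2407.19115.

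[8] A. Güven and O. F. Bandtlow, *Quantitative spectral perturbation theory for compact operators on a Hilbert space*, arXiv:2005.13891.

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[10] B. S. Kashin, *The diameters of octahedra*, Uspekhi Mat. Nauk **30** (1975), no. 4, 251–252.

[11] V. I. Lomonosov, *Invariant subspaces for the family of operators which commute with a completely continuous operator*, Funct. Anal. Appl. **7** (1973), 213–214.

[12] L. W. Marcoux, M. Mastnak and H. Radjavi, *Triangularizability of operators with increasing spectrum*, J. Funct. Anal. **257** (2009), 3517–3540.

[13] T. Mısırlıoğlu, *Berger–Wang formula holds for collectively compact sets of linear operators*, talk abstract, ias.sabanciuniv.edu/documents/abstract_tunc_ias.pdf.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

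[15] J. R. Ringrose, *Super-diagonal forms for compact linear operators*, Proc. London Math. Soc. (3) **12** (1962), 367–384.

[16] G.-C. Rota and G. Strang, *A note on the joint spectral radius*, Indag. Math. **22** (1960), 379–381.

[17] V. S. Shulman and Yu. V. Turovskii, *Joint spectral radius, operator semigroups, and a problem of W. Wojtyński*, J. Funct. Anal. **177** (2000), 383–441.

[18] Yu. V. Turovskii, *Volterra semigroups have invariant subspaces*, J. Funct. Anal. **162** (1999), 313–322.

[19] A. van den Essen and E. Hubbers, *Polynomial maps with strongly nilpotent Jacobian matrix and the Jacobian conjecture*, Linear Algebra Appl. **247** (1996), 121–132.
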